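\documentclass[leqno,a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\SUBD}{\textup{\textsc{subd}}}
\newcommand{\LAYER}{\textup{\textsc{layer}}}
\newcommand{\amin}{\underline{\alpha}}

\title{Additive average Schwarz with adaptive coarse spaces: a short proof and a correction of the condition number bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the condition number bound of Marcinkowski and Rahman for the spectrally enriched additive average Schwarz method, for linear elements on a quasi-uniform planar mesh with shape regular subdomains. The bound is read off from the eigenvalue equation of the preconditioned operator, so that neither the abstract Schwarz theory nor an enriched interpolation operator is needed. For the coarse space of subdomain type we obtain the full result: the condition number is at most a constant times $H/h$ times the largest discarded local eigenvalue, whatever the coefficient. For the coarse space of layer type we obtain the same bound when the minimum of the coefficient over each subdomain is attained in its boundary layer. An example shows that this second bound is false for general coefficients, and we prove a corrected one, which the example attains.
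\end{abstract}

\section{Introduction}

Additive Schwarz preconditioners combine independent subdomain solves with a coarse solve, and for multiscale elliptic problems their robustness is decided by the coarse space. In the additive average Schwarz method the subdomains do not overlap, and a coarse function is obtained by filling each subdomain with the mean of its boundary values. Marcinkowski and Rahman \cite{MR17,MR18} enriched this space with local eigenfunctions in two ways, called \SUBD{} and \LAYER. Their main result \cite[Theorem~1]{MR18} bounds the condition number by a constant times $\Lambda H/h$. Here $H$ is the subdomain size, $h$ is the mesh size, and $\Lambda$ is the largest local eigenvalue left out of the enrichment. This note gives a simpler proof, and corrects the statement for \LAYER.

The unenriched method is due to Bj{\o}rstad, Dryja and Vainikko \cite{BDV}. Coefficients varying inside the subdomains were treated by Dryja and Sarkis \cite{DS}, and for a finite volume discretization by Loneland, Marcinkowski and Rahman \cite{LMR}. Spectral coarse spaces for overlapping methods were developed in \cite{GE,SDHNPS}, among others. More recently, Yu, Dryja and Sarkis \cite{YDS} derived from the average method a family of preconditioners based on different eigenvalue problems; see \cite{FLS} for a discontinuous Galerkin version, analyzed by means of a stable splitting.

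The proof in \cite{MR18} introduces local spectral projections, builds from them an interpolation operator into the enriched space, estimates this operator, deduces a stable splitting, and appeals to the abstract Schwarz theory \cite{TW}. We start instead from the observation that the enrichment functions are exact eigenfunctions of the preconditioned operator, with eigenvalue $2$. An eigenfunction with a small eigenvalue $\mu$ is therefore orthogonal to all of them, and applying the ordinary averaging operator to its eigenvalue equation gives an exact formula for $1/\mu$. Two ingredients of \cite{MR18} remain: the expansion in the local eigenbasis, and the classical estimate of the averaging operator, which we prove once for both coarse spaces. The idea of studying a Schwarz operator as a sum of two orthogonal projections is old, cf.\ Bj{\o}rstad and Mandel \cite{BM}. The two facts about such sums that we use belong to the classical theory of two subspaces \cite{Hal}, and each is verified below in a line.

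The statement of \cite[Theorem~1]{MR18} needs two corrections; our comments and numbering refer to the arXiv version. First, its lower spectral bound is printed with $H/h$ where $h/H$ is meant. Second, for \LAYER{} it is false without a condition on the coefficient. Its proof tacitly takes the minimum of the coefficient over each subdomain to be attained in the boundary layer, a hypothesis which is explicit in \cite[Lemma~4.4]{LMR}. Theorem~\ref{thm:main} below holds for all coefficients. It gives the bound $\Lambda H/h$ for \SUBD{} always, and for \LAYER{} under that hypothesis. Otherwise it contains an additional factor, which we show cannot be removed.

We write $x\lesssim y$ if $x\le Cy$ with a constant $C$ depending only on the regularity constants of the mesh and the subdomains, and $x\asymp y$ if $x\lesssim y\lesssim x$. In particular, $C$ does not depend on $h$, $H$, the coefficient or the enrichment.

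Sections~\ref{sec:problem}--\ref{sec:coarse} recall the problem, the method and the coarse spaces. Section~\ref{sec:bound} contains the theorem with its whole proof, and Section~\ref{sec:example} the example.

\section{Discrete problem}\label{sec:problem}

Let $T_h$ be a shape regular and quasi-uniform triangulation of a polygonal domain $\Omega\subset\mathbb{R}^2$, with largest element diameter $h$. Let $V^h\subset H^1_0(\Omega)$ be the corresponding space of continuous piecewise linear functions. Given $f\in L^2(\Omega)$, the finite element solution $u_h^*\in V^h$ satisfies $a(u_h^*,v)=\int_\Omega fv\,dx$ for all $v\in V^h$, where
\[
 a(u,v)=\int_\Omega\alpha\,\nabla u\cdot\nabla v\,dx
\]
and $\alpha\in L^\infty(\Omega)$ has a positive lower bound. On $V^h$ this form sees only the element means of $\alpha$, so, as in \cite{MR18}, we take $\alpha$ constant on each triangle. Orthogonality and the norm $\|u\|=a(u,u)^{1/2}$ refer to this inner product unless otherwise stated.

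The domain is partitioned into disjoint open connected polygons $\Omega_1,\dots,\Omega_N$ made of triangles of $T_h$, and $H$ is their largest diameter. We write $a_k$ for the part of the integral $a$ taken over $\Omega_k$, $\partial\Omega_{k,h}$ for the set of mesh vertices on $\partial\Omega_k$, and $n_k$ for their number. The layer $\Omega_k^\delta$ is formed by the triangles of $\Omega_k$ which touch $\partial\Omega_k$, and
\[
 \amin_k=\min_{\Omega_k}\alpha,\qquad
 \amin_{k,\delta}=\min_{\Omega_k^\delta}\alpha .
\]

The subdomains are assumed shape regular: when scaled to unit diameter, they are Lipschitz domains with uniform constants. This usual assumption is implicit in the scaling argument of \cite{MR18}. It gives $n_k\lesssim H/h$ and
\begin{equation}\label{eq:trace}
 \min_{c\in\mathbb{R}}\|v-c\|_{L^2(\partial\Omega_k)}^2
 \lesssim H\,\|\nabla v\|_{L^2(\Omega_k)}^2
 \qquad\forall v\in H^1(\Omega_k).
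\end{equation}
Inequality \eqref{eq:trace} is the scaled combination of the trace theorem and the Poincar\'e inequality, cf.\ \cite[Appendix~A]{TW}. It is the only result we quote.

\section{Additive Schwarz method}\label{sec:method}

For $k=1,\dots,N$, let $V_k$ consist of the functions of $V^h$ which vanish outside $\Omega_k$, and let $V_0\subset V^h$ be one of the coarse spaces of Section~\ref{sec:coarse}. With $P_k$ the orthogonal projection onto $V_k$, the preconditioned operator is $P=P_0+P_1+\dots+P_N$.

Since the subdomains are disjoint, $V_1,\dots,V_N$ are mutually orthogonal. Hence $Q=P_1+\dots+P_N$ is the orthogonal projection onto
\[
 V_I=V_1\oplus\dots\oplus V_N,
\]
the space of functions vanishing on all subdomain boundaries. Thus $P$ is self-adjoint, and
\begin{equation}\label{eq:P}
 P=P_0+Q,\qquad a(Pu,u)=\|P_0u\|^2+\|Qu\|^2 .
\end{equation}

\section{Coarse spaces and the averaging operator}\label{sec:coarse}

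For $u\in V^h$, the function $I_0u\in V^h$ agrees with $u$ on every $\partial\Omega_k$, and takes the value
\[
 \overline{u}_k=\frac1{n_k}\sum_{x\in\partial\Omega_{k,h}}u(x)
\]
at the vertices inside $\Omega_k$. The operator $I_0$ preserves the values on the subdomain boundaries and depends on nothing else. Therefore
\begin{equation}\label{eq:I0}
 I-I_0 \text{ maps $V^h$ into $V_I$, is the identity on $V_I$, and vanishes on } I_0V^h .
\end{equation}

The two enrichments of \cite{MR17,MR18} are defined by the forms
\[
 b_k(u,v)=\int_{\Omega_k}\beta\,\nabla u\cdot\nabla v\,dx .
\]
For \SUBD, $\beta=\amin_k$ on all of $\Omega_k$. For \LAYER, $\beta=\amin_{k,\delta}$ on $\Omega_k^\delta$ and $\beta=\alpha$ on the rest of $\Omega_k$. We suppress the type in the notation, because all we use is that
\begin{equation}\label{eq:beta}
 0<\beta\le\alpha\ \text{ on }\Omega_k,\qquad
 \beta=\theta_k\amin_k\ \text{ on }\Omega_k^\delta,
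\end{equation}
where the constant $\theta_k\ge1$ is
\begin{equation}\label{eq:theta}
 \theta_k=1\ \text{ for \SUBD},\qquad
 \theta_k=\amin_{k,\delta}/\amin_k\ \text{ for \LAYER}.
\end{equation}

Let $N_k=\dim V_k$, and let $\psi_1^k,\dots,\psi_{N_k}^k$ be a $b_k$-orthonormal basis of $V_k$ such that
\[
 a_k(\psi_j^k,v)=\lambda_j^k\,b_k(\psi_j^k,v)\quad\forall v\in V_k,
 \qquad \lambda_1^k\ge\dots\ge\lambda_{N_k}^k .
\]
All $\lambda_j^k$ are at least $1$, since $\beta\le\alpha$. Taken together, the functions $\psi_j^k$ form an orthogonal basis of $V_I$, with $\|\psi_j^k\|^2=\lambda_j^k$. Given any integers $0\le M_k<N_k$, the coarse space is
\begin{equation}\label{eq:V0}
 V_0=I_0V^h+W,\qquad
 W=\operatorname{span}\{\psi_j^k:\ 1\le k\le N,\ 1\le j\le M_k\}.
\end{equation}

\section{Condition number bound}\label{sec:bound}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:problem}, for either coarse space and with $\theta_k$ as in \eqref{eq:theta},
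\begin{equation}\label{eq:main}
 \Bigl(\min_k\frac{1}{\theta_k\,\lambda_{M_k+1}^k}\Bigr)\frac hH\,a(u,u)
 \lesssim a(Pu,u)\le 2\,a(u,u)\qquad\forall u\in V^h .
\end{equation}
If every $\partial\Omega_k$ is connected, $\theta_k$ may be replaced by $\min\{\theta_k,H/h\}$.
\end{theorem}

Put $\Lambda=\max_k\lambda_{M_k+1}^k$. The theorem gives $\kappa(P)\lesssim\Lambda H/h$ for \SUBD{} with any coefficient, and for \LAYER{} whenever $\amin_{k,\delta}\lesssim\amin_k$ for all $k$. For \LAYER{} with connected subdomain boundaries, it gives $\kappa(P)\lesssim\Lambda(H/h)^2$ with any coefficient.

\begin{proof}
It suffices to bound the eigenvalues of $P$. Let $Pu=\mu u$ with $\|u\|=1$, and put $p=P_0u$, $q=Qu$. By \eqref{eq:P},
\[
 p+q=\mu u,\qquad \|p\|^2+\|q\|^2=\mu .
\]
Hence $\mu\le2$. Also $\mu>0$, for otherwise $u$ would be orthogonal to $V_0+V_I=V^h$. The factor on the left of \eqref{eq:main} is at most $1$, so we may assume $\mu<1$. Then
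\[
 \|p\|^2-\|q\|^2=a(p+q,p-q)=\mu\,a(u,p-q)=\mu\bigl(\|p\|^2-\|q\|^2\bigr)
\]
shows that $\|p\|^2=\|q\|^2=\mu/2$.

We now compute $q$ in the basis $\psi_j^k$ of $V_I$. Write $u-I_0u=\sum_{k,j}c_j^k\psi_j^k$.
\begin{itemize}
\item Every $\psi\in W$ lies in both $V_0$ and $V_I$, so $P\psi=2\psi$. As $\mu\ne2$, we have $a(q,\psi)=a(u,\psi)=0$. Thus the coefficients of $q$ with $j\le M_k$ vanish.
\item Applying $I-I_0$ to $p+q=\mu u$ gives $\mu(u-I_0u)-q=p-I_0p\in W$, by \eqref{eq:I0} and \eqref{eq:V0}. Thus the coefficients of $q$ with $j>M_k$ are $\mu c_j^k$.
\end{itemize}
Since $\|\psi_j^k\|^2=\lambda_j^k$ and $\sum_j(c_j^k)^2=b_k(u-I_0u,u-I_0u)$, it follows that
\[
 \frac1{2\mu}=\frac{\|q\|^2}{\mu^2}
 =\sum_k\sum_{j>M_k}\lambda_j^k\,(c_j^k)^2
 \le\sum_k\lambda_{M_k+1}^k\,b_k(u-I_0u,u-I_0u).
\]
Lemma~\ref{lem:average} below and $\sum_ka_k(u,u)=1$ now give both assertions.
\end{proof}

\subsection*{An estimate of the averaging operator}

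The remaining estimate does not involve the enrichment. It is a corrected form of \cite[Lemma~2]{MR18}. The argument for its first part goes back to \cite{BDV}, and that for its second part to \cite{DS}; see also \cite[Lemmas~4.3 and~4.4]{LMR} and \cite[Lemmas~3.1 and~3.2]{YDS}.

\begin{lemma}\label{lem:average}
For every $u\in V^h$ and every $k$,
\[
 b_k(u-I_0u,u-I_0u)\lesssim\theta_k\frac Hh\,a_k(u,u).
\]
If $\partial\Omega_k$ is connected, the same holds with $H/h$ in place of $\theta_k$.
\end{lemma}

\begin{proof}
Since $b_k(u,u)\le a_k(u,u)$, it is enough to bound $b_k(I_0u,I_0u)$. The function $I_0u-\overline{u}_k$ vanishes at the vertices inside $\Omega_k$, so its restriction to $\Omega_k$ is supported in the layer, where $\beta=\theta_k\amin_k$. In two dimensions, the Dirichlet integral of a finite element function is at most a constant times the sum of its squared nodal values. Hence
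\begin{equation}\label{eq:S}
 b_k(I_0u,I_0u)\lesssim\theta_k\amin_k\,S,\qquad
 S=\sum_{x\in\partial\Omega_{k,h}}(u(x)-\overline{u}_k)^2
  =\min_{c\in\mathbb{R}}\sum_{x\in\partial\Omega_{k,h}}(u(x)-c)^2 .
\end{equation}
A linear function $v$ on an edge $e=[y,z]$ satisfies $v(y)^2+v(z)^2\le6|e|^{-1}\int_ev^2\,ds$. With \eqref{eq:trace} this yields
\[
 \amin_k\,S\lesssim\frac{\amin_k}{h}\min_{c\in\mathbb{R}}\|u-c\|_{L^2(\partial\Omega_k)}^2
 \lesssim\frac Hh\,\amin_k\|\nabla u\|_{L^2(\Omega_k)}^2\le\frac Hh\,a_k(u,u),
\]
which proves the first part.

If $\partial\Omega_k$ is connected, take $c=u(x_0)$ in \eqref{eq:S}, for some $x_0\in\partial\Omega_{k,h}$. Every boundary vertex is joined to $x_0$ by fewer than $n_k$ distinct boundary edges, so the Cauchy--Schwarz inequality gives
\[
 S\le n_k^2\sum_{[y,z]\subset\partial\Omega_k}(u(y)-u(z))^2
 \lesssim\frac{H^2}{h^2}\,\|\nabla u\|_{L^2(\Omega_k^\delta)}^2 .
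\]
In the last step, each boundary edge $[y,z]$ is a side of a triangle $\tau$ of the layer, and $(u(y)-u(z))^2\lesssim\|\nabla u\|_{L^2(\tau)}^2$. Since $\theta_k\amin_k\le\alpha$ on the layer, the second part follows from \eqref{eq:S}.
\end{proof}

\begin{remark}
The proofs apply to any weight satisfying \eqref{eq:beta}. In particular, if $\amin_{k,\delta}$ is replaced by $\amin_k$ in the definition of \LAYER, then $\theta_k=1$. The bound $\kappa(P)\lesssim\Lambda H/h$ then holds for every coefficient, with $W$ and $\Lambda$ taken from the modified eigenvalue problems.
\end{remark}

\section{An example}\label{sec:example}

This section is not needed for the proof of Theorem~\ref{thm:main}. It shows that the additional factor for \LAYER{} is unavoidable.

Divide $\Omega=(-1,1)^2$ into four unit squares. Triangulate it by cutting each cell of the square grid of spacing $1/n$, $n\ge3$, along a diagonal, so that $H/h=n$. Let $\alpha=\rho\ge1$ on the four layers and $\alpha=1$ elsewhere. For \LAYER{} we have $\theta_k=\rho$ and $b_k=a_k$, so all local eigenvalues equal $1$ and $\Lambda=1$. We take $M_k=0$. This is the only choice allowed in \cite{MR18}, where $M_k<N_k$ and an eigenspace is never split.

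\begin{proposition}\label{prop:example}
In this example the smallest eigenvalue $\mu_{\min}$ of the \LAYER{} operator $P$ satisfies
\[
 \mu_{\min}^{-1}\asymp n\min\{\rho,n\}.
\]
\end{proposition}

\begin{proof}
The upper bound for $\mu_{\min}^{-1}$ is Theorem~\ref{thm:main}. For the lower bound, let $u\in V^h$ and $v=P^{-1}u$. As $V_0=I_0V^h$, applying $I_0$ to $u=P_0v+Qv$ gives $I_0u=P_0v$. By \eqref{eq:P},
\begin{equation}\label{eq:converse}
 \|I_0u\|^2\le a(Pv,v)=a(u,P^{-1}u)\le\mu_{\min}^{-1}\|u\|^2 .
\end{equation}

Let $u$ be the nodal interpolant of $1-\max\{|x_1|,|x_2|\}$. Then $|\nabla u|^2\le2$, and the layers have total area at most $16/n$, so
\[
 \|u\|^2\le8+32\rho/n .
\]
The values of $u$ at the $4n$ boundary vertices of $\Omega_1=(0,1)^2$ add up to $n$, so $\overline{u}_1=1/4$. For $j=1,\dots,n-1$, the function $I_0u$ therefore falls from $1/4$ to $0$ along the edge from $(1-1/n,j/n)$ to $(1,j/n)$. The triangle just above this edge belongs to the layer, has area $1/(2n^2)$, and on it $|\nabla I_0u|\ge n/4$. Hence
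\[
 \|I_0u\|^2\ge\rho\,(n-1)/32 .
\]
Now \eqref{eq:converse} gives $\mu_{\min}\lesssim n^{-1}(\rho^{-1}+n^{-1})$, as required.
\end{proof}

The largest eigenvalue of $P$ lies in $[1,2]$ by \eqref{eq:P}. For $\rho=n$ we thus have $\kappa(P)\asymp(H/h)^2$ although $\Lambda=1$, which disproves the unrestricted \LAYER{} case of \cite[Theorem~1]{MR18}. For $\rho=1$ the two types coincide and $\mu_{\min}\asymp h/H$, so the factor $h/H$ in \eqref{eq:main} cannot be improved for \SUBD{} either.

\end{document}
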